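# Conformal Prediction with Certified Conditional Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal sets built from a conditional generative model have nearly correct conditional coverage when the generator is accurate. Without assumptions, that accuracy cannot be verified. We determine which assumptions on the data distribution allow conditional coverage to be guaranteed, and at what price. For an arbitrary statistical model, we give a formula for the smallest size of prediction sets that cover every subpopulation of mass at least $\delta$. The formula is a lower bound at every sample size, and a procedure with finite-sample validity attains it in the limit. All conditionally valid rules can be certified precisely when the model cannot imitate the truth by oscillating in the covariate. Smoothness is not needed: if the conditional laws are only assumed to lie in a closed family, the condition is that the true ones are not mixtures of other members. For Poisson responses, or Gaussian responses with known covariance, the sets of an accurate generator can be certified when $\delta\sqrt n\to\infty$, and this threshold is sharp.

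## 1 Introduction

Split conformal prediction turns a score $V$ and $n$ calibration pairs into the set
$$\mathcal C_\alpha(x)=\{y: V(x,y)\le V_{(\lceil(1-\alpha)(n+1)\rceil)}\},$$
where $V_{(k)}$ is the $k$-th smallest calibration score. For i.i.d. data this set is *marginally valid*: it contains $Y_{n+1}$ with probability at least $1-\alpha$ (Vovk et al., 2005). *Conditional validity* asks for the same bound given $X_{n+1}=x$. No informative method achieves it for all distributions (Vovk, 2012; Lei and Wasserman, 2014). Barber et al. (2021) studied the relaxation
$$\mathbb P\big(Y_{n+1}\in\mathcal C_\alpha(X_{n+1})\mid X_{n+1}\in A\big)\ge1-\alpha\quad\text{whenever }\mathbb P(X_{n+1}\in A)\ge\delta.\tag{1}$$
They showed that a distribution-free method can do essentially nothing better than use marginal sets of level $1-\alpha\delta$.

Positive results therefore make assumptions. The CP² method of Plassier et al. (2024) starts from a generative model $\Pi_{Y|X}$. Its loss of conditional coverage is bounded by $d_{\rm TV}(P_{Y|X},\Pi_{Y|X})$ plus a calibration term, and the distance is assumed to be small. This raises the question we study. What must be known about $P$ for the calibration data to *establish* that such sets are conditionally valid? If less is known, how much larger must the sets be?

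**Related work.** Sufficient conditions for approximate conditional validity usually combine a consistent estimator with regularity assumptions (Lei et al., 2018). Min et al. (2026) give a unified analysis of this kind. Braun et al. (2025) and Zhou et al. (2026) assess conditional coverage by training a classifier, which recovers the true error if the classifier is accurate. Lee and Barber (2021) show that discrete covariates help distribution-free inference. Lee et al. (2023) use repeated responses to control the second moment of the conditional miscoverage. The closest result is the theorem of Barber et al. (2021), which treats the model containing all distributions. We know of no matching bounds for general models.

Several of our tools are classical. The topology is that of Le Cam and Schwartz (1960), and the link between one-sided inference and semicontinuity is due to Donoho (1988). Limits of oscillating functions are described by Young measures (Young, 1969), and Visintin (1984) showed that extreme points exclude oscillation. Our random partitions adapt the resampling argument of Barber (2020). Optimizing over mixing laws compatible with the data is the approach of Ignatiadis and Wager (2022) to empirical Bayes inference. The rate $n^{-1/4}$ is familiar from honest confidence balls (Li, 1989).

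Our **contributions** are as follows.

- For every model, we find the optimal size of prediction sets satisfying (1); see Theorem 3.1. No structure is required of the model.
- We give a necessary and sufficient condition for conditional coverage to be certifiable. We make it explicit for assumptions on the shape of $Y\mid X$ and for several nonparametric models; see Theorems 3.2 and 3.3 and Section 4.
- For Gaussian and Poisson responses, we replace the accuracy assumption of CP² by a finite-sample certificate and find the smallest subpopulations it can protect; see Theorems 3.4 and 3.5.

## 2 The Certification Framework

An observation is $O=(X,Y,W)\in\mathcal O=\mathbb R^d\times\mathbb R^q\times\mathbb R^p$. The variable $W$ is seen during calibration but is not predicted, and it is absent unless mentioned. A *model* $\mathcal M$ is any set of laws on $\mathcal O$. The data are i.i.d., and any training sample is held fixed. For a law $Q$, we write $Q_X$ for the law of $X$, $Q_{Y|x}$ for the conditional law of $Y$, and $Q^k$ for the $k$-fold product. Integrals are written $Ff=\int f\,dF$. Fix $\alpha,\delta\in(0,1)$.

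A *rule* is a Borel function $\varphi:\mathbb R^d\times\mathbb R^q\to[0,1]$. Its value is the probability, over any auxiliary randomization, that $y$ belongs to the set reported at $x$. We put $\varphi_x=\varphi(x,\cdot)$. The *size* of a rule is $S_Q(\varphi)=\int\nu\varphi_x\,Q_X(dx)$, where $\nu$ is a measure that is finite on bounded sets, such as Lebesgue measure or counting measure on the integers.

A *procedure* $\hat\varphi_n$ is a rule depending measurably on $O_1,\dots,O_n$. It is *valid on $\mathcal M$* if
$$\mathbb E_Q\big[w(X_{n+1})\,\hat\varphi_n(X_{n+1},Y_{n+1})\big]\ge(1-\alpha)\,Q_Xw\tag{2}$$
for all $Q\in\mathcal M$ and all Borel $w:\mathbb R^d\to[0,1]$ with $Q_Xw\ge\delta$. For atomless $Q_X$ this is equivalent to (1). The choice $w=1$ gives marginal validity.

The construction has four ingredients.

1. **Checks.** A *check of order $k$* is a Borel function $h:\mathcal O^k\to[-1,1]$. A law $Q$ *passes* it if $Q^kh<0$. We write $Q\to P$, along a net, if $Q^kh\to P^kh$ for every check. On a set of laws with uniformly bounded densities relative to one probability measure, this is ordinary weak convergence.

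2. **Explanations.** Conditional coverage under $Q$ is determined by the law $G_Q$ of the pair $(X,Q_{Y|X})$. This is a probability measure on $\mathbb R^d\times\mathcal P(\mathbb R^q)$, where spaces of measures carry the weak topology. For any law $P$, define
$$\mathcal G(P)=\{G:\ G_Q\to G\text{ weakly along some net in }\mathcal M\text{ with }Q\to P\}.$$
We call these Young measures the *explanations* of $P$. A law $P\in\mathcal M$ is *rigid* if $G_P$ is its only explanation.

3. **Worst subpopulation.** At a pair $(x,F)$, the miscoverage of $\varphi$ is $1-F\varphi_x$. Set
$$\rho_G(\varphi)=\sup_{0\le w\le1,\ Gw\ge\delta}\frac{\int w\,(1-F\varphi_x)\,dG}{Gw}=\min_{0\le u\le1}\Big\{u+\frac1\delta\int(1-F\varphi_x-u)_+\,dG\Big\}.\tag{3}$$
The second expression is the usual formula for the conditional value at risk (Rockafellar and Uryasev, 2002). Define
$$\bar\rho_P(\varphi)=\sup_{G\in\mathcal G(P)}\rho_G(\varphi),\qquad L_\alpha(P)=\inf\{S_P(\varphi):\bar\rho_P(\varphi)\le\alpha\}.\tag{4}$$
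We also use the conditional coverage error $\operatorname{err}_G(\varphi)=\int|F\varphi_x-(1-\alpha)|\,dG$. When $G=G_Q$, we write $\rho_Q$ and $\operatorname{err}_Q$.

4. **Libraries.** A *library* is a sequence of triples $(\varphi_j,a_j,h_j)$. Each consists of a compactly supported rule, a level $a_j\in(0,\alpha)$, and a check of some order $k_j$. We require that every $Q\in\mathcal M$ passing $h_j$ has $\rho_Q(\varphi_j)\le a_j$.

> **Algorithm 1: Certified prediction**
>
> **Input:** $O_1,\dots,O_n$ and a library.
>
> 1. For each $j\le n$ with $k_j\le n$, let $\hat h_j$ be the average of $h_j$ over $m_j=\lfloor n/k_j\rfloor$ disjoint blocks of observations. Accept $j$ if $\hat h_j+\sqrt{8\log n/m_j}<0$.
> 2. Among the accepted $j$ with $a_j\le\alpha-1/n$, minimize
> $$\frac1n\sum_{i=1}^n\nu\varphi_{j,X_i}+\sqrt{\frac{2\log n}{n}}\,\sup_x\nu\varphi_{j,x}.$$
>
> **Output:** the first minimizer $\varphi_j$, or $\varphi\equiv1$ if there is none.

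**A simple example.** Let $X$ be uniform on $[0,1]$, and under $P$ let $Y\sim\mathcal N(0,1)$ be independent of $X$. Suppose $\mathcal M$ says only that the conditional laws are Gaussian. Cut $[0,1]$ into many cells. Give each cell the law $\mathcal N(\theta,\sigma^2)$, with its own independent draw $\theta\sim\mathcal N(0,1-\sigma^2)$. As the cells shrink, no fixed check separates this law from $P$. We obtain an explanation under which the usual normal interval undercovers on a sizeable subpopulation. If $\mathcal M$ also says that the conditional variance is one, this explanation disappears, because varying means would inflate the variance of $Y$.

**Certification with a conditional generative model.** Given a weakly closed family $\mathfrak F\subset\mathcal P(\mathbb R^q)$, the *shape model* $\mathcal M(\mathfrak F)$ consists of all $Q$ with $Q_{Y|x}\in\mathfrak F$ almost everywhere. The dependence on $x$ is arbitrary. Let $\Pi_x$ be a generative model and put
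$$r(Q)^2=\mathbb E_Q\,d_{\rm TV}(Q_{Y|X},\Pi_X)^2 .$$
An explicit procedure is available when $\Pi_x$ has an unbiased test based on one observation, in the following quantitative sense.

**H1.** There are constants $0<c\le C$ and a Borel function $g:\mathbb R^d\times\mathbb R^q\to[-1,1]$ such that, for all $x$ and all $F\in\mathfrak F$,
$$c\,d_{\rm TV}(F,\Pi_x)^2\le Fg_x\le C\,d_{\rm TV}(F,\Pi_x)^2 .$$

For $\eta\in(0,\alpha)$, compute
$$\hat r^2=\frac1c\Big(\frac1n\sum_{i=1}^ng(X_i,Y_i)+\sqrt{\frac{2\log(1/\eta)}n}\Big)_+,\qquad\hat p=1-\alpha+\eta+\frac{\hat r}{\sqrt\delta}.\tag{5}$$
At each $x$, report a set of $\Pi_x$-probability at least $\hat p$, or the whole space if $\hat p\ge1$. The nested sets of Plassier et al. (2024) can be used here, including their unions of balls. Taking the union with an ordinary conformal set preserves marginal validity outside the model.

## 3 Theoretical Guarantees

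The first theorem shows that (4) is the exact price of conditional validity in every model.

**Theorem 3.1.** *Let $\mathcal M$ be any model.*

*(i) For every $n$, every procedure valid on $\mathcal M$ and every $P\in\mathcal M$,*
$$\mathbb E_P\,S_P(\hat\varphi_n)\ge L_\alpha(P).$$
*Moreover, if valid procedures satisfy $P^n(S_P(\hat\varphi_n)\le s)\to1$, then $s\ge L_\alpha(P)$.*

*(ii) For every $\sigma$-finite measure $\mu$ on $\mathcal O$, there is a library such that Algorithm 1 is valid on all of $\mathcal M$ for every $n$, and*
$$S_P(\hat\varphi_n)\to L_\alpha(P)\quad\text{almost surely, for every }P\in\mathcal M\text{ with }P\ll\mu.$$

The proof is in Appendix A.2. Taking $\mu=P$ shows that the lower bound is sharp at every law. Taking Lebesgue measure gives one procedure that is optimal at all laws with a density.

At a rigid law, $L_\alpha(P)$ is the size achieved by an oracle who knows $P$. In particular, it is at most the size of the conditional highest density regions. The next theorem shows that rigidity is also necessary for certification. Call a statistic $\hat e_n$ an *honest bound* for $\operatorname{err}(\varphi)$ at level $\eta\in(0,1)$ if $Q^n(\hat e_n\ge\operatorname{err}_Q(\varphi))\ge1-\eta$ for all $Q\in\mathcal M$.

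**Theorem 3.2.** *For any model and any $P\in\mathcal M$, the following are equivalent.*

*(a) $P$ is rigid.*

*(b) For every bounded Lipschitz $f$, the noise level $\mathbb E_Q\operatorname{Var}_Q(f(Y)\mid X)$ is continuous at $P$ as a function of $Q\in\mathcal M$.*

*(c) Every rule $\varphi$ with $\operatorname{err}_P(\varphi)=0$ is a limit of valid procedures, in the sense that $\mathbb E_P|\hat\varphi_n-\varphi|(X_{n+1},Y_{n+1})\to0$.*

*(d) Every rule $\varphi$ has honest bounds converging to $\operatorname{err}_P(\varphi)$ in $P$-probability.*

*In general, every honest bound is at least $\sup_{G\in\mathcal G(P)}\operatorname{err}_G(\varphi)$ with $P$-probability at least $1-\eta$, and some honest bounds converge to this supremum.*

The proof is in Appendix A.3. For shape models, the explanations can be described completely.

**Theorem 3.3.** *Let $\mathcal M=\mathcal M(\mathfrak F)$, and let $P$ be any law with atomless $P_X$. Then $\mathcal G(P)$ consists of all measures $P_X(dx)\,G_x(dF)$ such that, for almost every $x$,*
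$$G_x(\mathfrak F)=1\qquad\text{and}\qquad\int F\,G_x(dF)=P_{Y|x}.$$
*Hence $P\in\mathcal M$ is rigid if and only if, for almost every $x$, the law $P_{Y|x}$ is not a nontrivial mixture of members of $\mathfrak F$.*

The proof is in Appendix A.4. We now turn to finite samples and let $\delta=\delta_n$ shrink.

**Theorem 3.4.** *Let $\mathcal M=\mathcal M(\mathfrak F)$.*

*(i) Under H1, the procedure (5) is valid on $\mathcal M$ for every $n$. Under every $Q\in\mathcal M$, each of the inequalities*
$$r(Q)^2\le\hat r^2,\qquad \hat r^2\le\frac Cc\,r(Q)^2+\frac2c\sqrt{\frac{2\log(1/\eta)}n}$$
*holds with probability at least $1-\eta$.*

*(ii) Let $P,P'\in\mathcal M$ have the same atomless covariate law, with $\chi^2(P'\|P)<\infty$. Let $\varphi$ be a rule with $P'\varphi<1-\alpha$. If $\delta_n\sqrt n$ does not tend to infinity, no sequence of valid procedures converges to $\varphi$ under $P$ in the sense of Theorem 3.2(c).*

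By (i), the level $\hat p$ tends to $1-\alpha$ whenever $\delta_n\gg r(P)^2+n^{-1/2}$, provided $\eta_n\to0$ slowly enough. Neither the dimension of $X$ nor the regularity of the regression function enters this condition. By (ii), the term $n^{-1/2}$ is necessary even for a perfect generator. For Gaussian responses we can also compute the price of going below it.

**Theorem 3.5.** *Let $\mathfrak F=\{\mathcal N(\theta,1):\theta\in\mathbb R\}$ and let $\nu$ be Lebesgue measure. Suppose $P_X$ is atomless and $P_{Y|x}=\Pi_x=\mathcal N(\theta_0(x),1)$, with $\Pi$ known.*

*(i) Every honest bound for $r(Q)$ is at least $c_\alpha n^{-1/4}$ with $P$-probability at least $(1-\eta)^2/\sqrt e$, where $c_\alpha>0$ depends only on $\alpha$.*

*(ii) Let $\delta_n=n^{-b}$ with $1/2<b<1$, and put*
$$s_n=2(1-\alpha)\sqrt{2\kappa(b)\log n},\qquad\kappa(b)=\begin{cases}b-\frac12,&b\le\frac34,\\ (1-\sqrt{1-b})^2,&b>\frac34.\end{cases}$$
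*For each $\varepsilon\in(0,1)$, some valid procedures satisfy $P^n(S_P(\hat\varphi_n)\le(1+\varepsilon)s_n)\to1$. None satisfy this with $1-\varepsilon$ in place of $1+\varepsilon$.*

Both theorems are proved in Appendix A.5. The curve $\kappa$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004).

## 4 Worked Examples

Throughout this section, $P_X$ is atomless.

### 4.1 Assumptions on the shape of the response

**Known dispersion.** Suppose the members of $\mathfrak F$ are indexed by their mean $m$ and have variance $v_0+v_1m+v_2m^2$, with $v_2\ne-1$. If a mixture over $m$ equals the member with mean $m_0$, the first two moments give $\mathbb Em=m_0$ and $\mathbb Em^2=m_0^2$. The mixture is therefore trivial, and every $P$ in the model is rigid.

This covers the Poisson family, the binomial family with at least two trials, the gamma family with known shape, and the Gaussian family with known variance. Degenerate endpoints are included to make the families closed. Applying the argument to coordinates, or to $\langle u,Y\rangle^2$, covers Gaussian vectors with known covariance and centered Gaussian vectors with arbitrary covariance. Bernoulli responses have $v_2=-1$, and nondegenerate ones are not rigid.

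**Explicit certificates.** For the family $\mathcal N(\theta,I_q)$ and $\Pi_x=\mathcal N(\theta_0(x),I_q)$, take $g=2^{-q/2}-e^{-\|y-\theta_0(x)\|^2/2}$. Then
$$Fg_x=2^{-q/2}\big(1-e^{-\|\theta-\theta_0(x)\|^2/4}\big).$$
Since $d_{\rm TV}\asymp\min(\|\theta-\theta_0(x)\|,1)$, H1 holds.

For the Poisson family, with generator means $\lambda_0(x)\le\Lambda$, take
$$g=\tfrac14\big[(-1)^y-2e^{-\lambda_0(x)}\mathbf 1\{y=0\}+e^{-2\lambda_0(x)}\big].$$
Then $Fg_x=\frac14(e^{-\lambda}-e^{-\lambda_0})^2$. Since $|e^{-\lambda}-e^{-\lambda_0}|\le d_{\rm TV}\le1-e^{-|\lambda-\lambda_0|}$, H1 holds with $c=e^{-2\Lambda}/4$ and $C=1/4$.

**Assumptions that do not help.** Suppose $\mathfrak F$ contains all point masses. By (3) and Jensen's inequality, the law of $(X,\delta_Y)$ is the worst explanation for every rule. So $L_\alpha(P)$ is the same as with no assumption. This applies to the closures of the Gaussian, log-concave and Gaussian mixture families.

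A variance floor does not make a mixture with free weights rigid, because such a law is a mixture of its own components. For the mixture density networks used with CP², even correct specification therefore does not make the accuracy assumption verifiable.

### 4.2 Nonparametric assumptions

**Proposition 4.1.**

*(i) If the maps $x\mapsto Q_{Y|x}$, $Q\in\mathcal M$, share a modulus of continuity in the bounded Lipschitz metric, every $P\in\mathcal M$ is rigid.*

*(ii) If $\mathcal M$ assumes only that $W$ is a conditionally independent copy of $Y$ given $X$, every $P\in\mathcal M$ is rigid.*

*(iii) Let $\mathcal M$ assume $Y=\theta(X)+\xi$, where $\theta$ is Borel and $\xi$ is independent of $X$ with law in a weakly compact set $\mathcal E$. A law with noise distribution $E_0$ is rigid if and only if there is no factorization $E_0=H*E$ with $E\in\mathcal E$ and $H$ nondegenerate.*

By (ii), two responses per calibration point give the guarantee (1) at asymptotically oracle size, with no assumption on the conditional laws.

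In (iii), Gaussian noise fails as soon as $\mathcal E$ contains a narrower Gaussian. The bimodal density $y^2e^{-y^2/2}/\sqrt{2\pi}$ is indecomposable (Lukacs, 1970). It is therefore rigid whenever $\mathcal E$ contains no point mass.

The last example interpolates between the impossibility theorem and the rigid case.

**Proposition 4.2.** *Let $0\le\sigma<1$, let $\mathfrak F=\{H*\mathcal N(0,\sigma^2):H\in\mathcal P(\mathbb R)\}$, and let $\nu$ be Lebesgue measure. If $P_{Y|x}=\mathcal N(\theta(x),1)$, then*
$$L_\alpha(P)\sim2(1-\alpha)\sqrt{2(1-\sigma^2)\log(1/\delta)}\qquad\text{as }\delta\to0.$$

Thus the leading term depends only on the variance that is not known to be noise. Both propositions are proved in Appendix A.6.

## 5 Conclusion

An assumption helps conditional coverage exactly to the extent that it removes explanations of the true law. This gives one formula for the optimal size in every model. It covers the distribution-free impossibility theorem, smooth models, repeated measurements, and models with no regularity in the covariate.

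Algorithm 1 is an existence result. Its library is not explicit, and we claim no general rate or running time. The procedure (5) is explicit but requires H1. Exact conditional validity, corresponding to $\delta=0$, is not treated here.

## A Proofs and Calculations

### A.1 Preliminary lemmas

By (3), the functional $\rho_G$ takes values in $[0,1]$ and is convex and nonincreasing in $\varphi$. It also satisfies
$$|\rho_G(\varphi)-\rho_G(\psi)|\le\frac1\delta\int F|\varphi_x-\psi_x|\,dG.\tag{6}$$
For a procedure $\hat\varphi_n$, let $\varphi^Q(x,y)$ be the mean of $\hat\varphi_n(x,y)$ over calibration data drawn from $Q^n$. Validity means that $\rho_Q(\varphi^Q)\le\alpha$ for all $Q\in\mathcal M$.

**Lemma A.1.** *Let $Q\to P$ along a net in $\mathcal M$. Some subnet of $G_Q$ converges. If $G_Q\to G$, then for every rule $\varphi$,*
$$\int F\varphi_x\,dG=P\varphi,\qquad\rho_Q(\varphi)\to\rho_G(\varphi),\qquad\operatorname{err}_Q(\varphi)\to\operatorname{err}_G(\varphi).$$

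*Proof.* Replace $\mathbb R^d$ and $\mathbb R^q$ by their one-point compactifications. The measures $G_Q$ then lie in a compact space, so a subnet converges to some $G$.

For $\psi$ continuous on the product of the compactifications, the map $(x,F)\mapsto F\psi_x$ is continuous. Hence $\int F\psi_x\,dG=\lim Q\psi=P\psi$. So $\int\delta_x\otimes F\,dG$ is the law of $(X,Y)$ under $P$, which proves the first identity. It follows that $G$ is carried by $\mathbb R^d\times\mathcal P(\mathbb R^q)$. Convergence also holds in that space, since the weak topology over a subspace is the induced one.

Given a rule $\varphi$ and $\varepsilon>0$, choose a continuous $\psi$ as above, with values in $[0,1]$ and $P|\varphi-\psi|<\varepsilon$. Since $|\varphi-\psi|$ is a check, eventually $Q|\varphi-\psi|<\varepsilon$. For any 1-Lipschitz $\ell$, replacing $\varphi$ by $\psi$ then changes the integral of $\ell(F\varphi_x)$ by at most $\varepsilon$, under both $G_Q$ and $G$. Therefore
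$$\int\ell(F\varphi_x)\,dG_Q\to\int\ell(F\varphi_x)\,dG.$$
This gives the claim for err. The functions of $u$ in (3) converge pointwise and share a Lipschitz constant, so their minima converge too. ∎

**Lemma A.2.** *Let $P\in\mathcal M$, and let $T_G$ be either $\rho_G(\varphi)$ or $\operatorname{err}_G(\varphi)$. If $a>\sup_{G\in\mathcal G(P)}T_G$, then $P$ passes a check $h$ such that $T_{G_Q}<a$ for all $Q\in\mathcal M$ passing $h$.*

*Proof.* Some neighborhood of $P$ contains no $Q\in\mathcal M$ with $T_{G_Q}\ge a$. Otherwise such laws would form a net tending to $P$, and Lemma A.1 would give an explanation with $T_G\ge a$.

This neighborhood contains a set $\{Q:\sum_{i\le m}(Q^kh_i-c_i)^2<\varepsilon\}$, where the $h_i$ are checks padded to a common order $k$ and $c_i=P^kh_i$. That set consists exactly of the laws passing the check
$$h=\frac{\sum_i(h_i-c_i)\otimes(h_i-c_i)-\varepsilon}{4m+\varepsilon}$$
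of order $2k$. ∎

**Lemma A.3.** *Let $P$ be any law, not necessarily in $\mathcal M$, and let $G\in\mathcal G(P)$. Every valid procedure satisfies $\rho_G(\varphi^P)\le\alpha$. Every honest bound satisfies $P^n(\hat e_n\ge\operatorname{err}_G(\varphi))\ge1-\eta$.*

*Proof.* Take a net in $\mathcal M$ with $Q\to P$ and $G_Q\to G$. For two samples $D,D'$ of size $n$ and one further observation $(x,y)$, define
$$h=\big(\hat\varphi_n(D;x,y)-\varphi^P(x,y)\big)\big(\hat\varphi_n(D';x,y)-\varphi^P(x,y)\big).$$
This is a check of order $2n+1$, and
$$Q\big[(\varphi^Q-\varphi^P)^2\big]=Q^{2n+1}h\to P^{2n+1}h=0.$$
By validity and (6),
$$\rho_Q(\varphi^P)\le\alpha+\delta^{-1}Q|\varphi^Q-\varphi^P|\to\alpha .$$
Lemma A.1 gives the first claim.

If $e<\operatorname{err}_G(\varphi)$, then eventually $\operatorname{err}_Q(\varphi)>e$, so $Q^n(\hat e_n>e)\ge1-\eta$. Let $Q\to P$, and then let $e$ increase to $\operatorname{err}_G(\varphi)$. ∎

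**Lemma A.4.** *Apply step 1 of Algorithm 1 to any sequence of checks, with data from $Q$. With probability at least $1-n^{-3}$, the law $Q$ passes every accepted check. A fixed check passed by $Q$ is almost surely accepted for all large $n$.*

*Proof.* By Hoeffding's inequality, each one-sided deviation of $\hat h_j$ beyond $\sqrt{8\log n/m_j}$ has probability at most $n^{-4}$. A union bound gives the first claim, and the Borel–Cantelli lemma gives the second. ∎

### A.2 Proof of Theorem 3.1

**Step 1: Lower bound.** Lemma A.3 gives $\bar\rho_P(\varphi^P)\le\alpha$. Hence $\mathbb E_PS_P(\hat\varphi_n)=S_P(\varphi^P)\ge L_\alpha(P)$.

By (6) and Lemma A.1, every rule satisfies $\bar\rho_P(\psi)\le P(1-\psi)/\delta$. Taking indicators of large balls shows that $L_a(P)<\infty$ for all $a>0$. The function $a\mapsto L_a(P)$ is convex, so it is continuous on $(0,\infty)$.

Now let $p_n=P^n(S_P(\hat\varphi_n)>s)\to0$. The rule $\psi_n=\mathbb E_P[\hat\varphi_n\mathbf 1\{S_P(\hat\varphi_n)\le s\}]$ has size at most $s$ and satisfies $\psi_n\ge\varphi^P-p_n$. Thus $s\ge L_{\alpha+p_n}(P)\to L_\alpha(P)$.

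**Step 2: The library.** Choose a countable family $\mathcal D$ of compactly supported continuous rules that contains, for each ball of integer radius, a uniformly dense subset of the continuous rules supported in that ball. For any measure finite on bounded sets, $\mathcal D$ is dense in $L^1$ among the integrable rules.

Fix $\varphi\in\mathcal D$ and a rational $a\in(0,\alpha)$. Consider the set of $P\in\mathcal M$ with $P\ll\mu$ and $\bar\rho_P(\varphi)<a$. By Lemma A.2, each such $P$ passes a check $h$ for which $(\varphi,a,h)$ is an admissible library entry.

The laws passing a given check form an open set in total variation. The laws dominated by $\mu$ form a separable metric space in total variation. By the Lindelöf property, countably many of these checks cover the set under consideration. Collect the resulting triples over all $(\varphi,a)$.

**Step 3: Validity.** Let $Q\in\mathcal M$. If $\alpha\le1/n$, the output is $\varphi\equiv1$. Otherwise, Lemma A.4 shows that $\rho_Q(\hat\varphi_n)\le\alpha-1/n$ with probability at least $1-n^{-3}$. By convexity,
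$$\rho_Q(\varphi^Q)\le\alpha-n^{-1}+n^{-3}\le\alpha .$$

**Step 4: Size.** Let $P\in\mathcal M$ with $P\ll\mu$, and let $\varepsilon>0$. Choose $\varphi^*$ with $\bar\rho_P(\varphi^*)\le\alpha$ and size at most $L_\alpha(P)+\varepsilon$. Choose $\psi$ of finite size with $\bar\rho_P(\psi)\le\alpha/2$.

For small $t>0$, the rule $(1-t)\varphi^*+t\psi$ has $\bar\rho_P<\alpha$ and size at most $L_\alpha(P)+2\varepsilon$. Approximate it by a member of $\mathcal D$ in $L^1(P_{X,Y}+P_X\otimes\nu)$ and use (6). This gives a library index $j^*$ such that $P$ passes $h_{j^*}$ and $S_P(\varphi_{j^*})\le L_\alpha(P)+3\varepsilon$.

By Lemma A.4, Hoeffding's inequality and the Borel–Cantelli lemma, the following hold almost surely for all large $n$:

- the index $j^*$ is accepted, and $a_{j^*}\le\alpha-1/n$;
- $P$ passes every accepted check;
- for every $j\le n$, the empirical size differs from $S_P(\varphi_j)$ by at most its penalty in step 2.

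The selected rule then has size at most $S_P(\varphi_{j^*})$ plus twice the penalty of $j^*$. Hence $\limsup S_P(\hat\varphi_n)\le L_\alpha(P)+3\varepsilon$.

Conversely, if $P$ passes $h_j$, then every net tending to $P$ eventually passes it. Lemma A.1 gives $\bar\rho_P(\varphi_j)\le a_j$, so $S_P(\varphi_j)\ge L_\alpha(P)$. Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 3.2

We first prove the final assertion. Let $\bar e=\sup_{G\in\mathcal G(P)}\operatorname{err}_G(\varphi)$. The lower bound follows from Lemma A.3 and continuity of probability.

For the upper bound, let $h_j$ be the check given by Lemma A.2 for $a=\bar e+1/j$. Report $\bar e+1/j$ for the largest accepted $j$. Report $1$ if no index is accepted or if $n^{-3}>\eta$. By Lemma A.4, these bounds are honest and converge to $\bar e$. In particular, (a) implies (d).

By Lemma A.1, every explanation has the form $P_X(dx)G_x(dF)$ with $\int F\,G_x(dF)=P_{Y|x}$. Therefore
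$$\int(Ff)^2\,dG-\int(Ff)^2\,dG_P=\int(Ff-P_{Y|x}f)^2\,dG.\tag{7}$$
Countably many bounded Lipschitz functions determine a law. So (7) vanishes for all such $f$ exactly when $G=G_P$.

**(a) ⇔ (b).** We have $\mathbb E_Q\operatorname{Var}_Q(f(Y)\mid X)=Qf^2-\int(Ff)^2\,dG_Q$. Along a net with $Q\to P$ and $G_Q\to G$, this converges to its value at $P$ minus (7). Every net tending to $P$ has such a subnet, which proves the equivalence.

**(a) ⇒ (c).** If $\operatorname{err}_P(\varphi)=0$, the rule $\varphi_j=\varphi+(1-\varphi)/(j+1)$ has $\bar\rho_P(\varphi_j)=\alpha j/(j+1)$. Choose $a_j$ strictly between this number and $\alpha$, and take the check given by Lemma A.2. Output $\varphi_j$ for the largest accepted $j$ with $a_j\le\alpha-1/n$, or $1$ if there is none. This procedure is valid as in Step 3 above. The selected index tends to infinity almost surely, which gives the convergence.

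**(c) or (d) ⇒ (a).** Suppose $G\ne G_P$ is an explanation. Choose $f$ with values in $[0,1]$ for which (7) is positive, and set
$$\varphi(x,y)=1-\alpha+\min(\alpha,1-\alpha)\,\big(f(y)-P_{Y|x}f\big).$$
Then $\operatorname{err}_P(\varphi)=0<\operatorname{err}_G(\varphi)$, so (d) fails.

Under $G$, the miscoverage $m=1-F\varphi_x$ has mean $\alpha$ and is not constant. The weight $w=1-(1-\delta)\mathbf 1\{m<\alpha\}$ shows that $\rho_G(\varphi)>\alpha$. For any valid procedure, Lemma A.3 and (6) give
$$\mathbb E_P|\hat\varphi_n-\varphi|(X_{n+1},Y_{n+1})\ge P|\varphi^P-\varphi|\ge\delta\,(\rho_G(\varphi)-\alpha)>0.$$
So (c) fails too. ∎

### A.4 Proof of Theorem 3.3

Every explanation has the stated form, by Lemma A.1 and the closedness of $\mathfrak F$.

Conversely, let $G$ have that form. Choose a Borel map $\Psi:\mathbb R^d\times[0,1]\to\mathfrak F$ such that $\Psi(x,U)\sim G_x$ for uniform $U$ and almost every $x$. Partition $\mathbb R^d$ into cells $B_1,\dots,B_N$ of $P_X$-mass $1/N$, and draw independent uniforms $U_1,\dots,U_N$. Let $Q_N\in\mathcal M$ be the random law with covariate distribution $P_X$ and conditional law $\Psi(x,U_i)$ on $B_i$.

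Let $h$ be a check of order $k$. When $k$ covariates fall in distinct cells, averaging over the $U_i$ makes their responses independent with laws $P_{Y|X_j}$. A repeated cell has probability at most $k^2/(2N)$. Hence
$$|\mathbb E\,Q_N^kh-P^kh|\le k^2/N.$$
Applying the same bound to $h\otimes h$ shows that $Q_N^kh\to P^kh$ in mean square.

For bounded continuous $a$, the integral $\int a\,dG_{Q_N}$ has mean $\int a\,dG$. It is a sum of $N$ independent terms, each bounded by $\|a\|_\infty/N$, so it also converges in mean square. Thus every neighborhood of the pair $(P,G)$ contains a realization of $(Q_N,G_{Q_N})$ for large $N$. This proves $G\in\mathcal G(P)$.

If $P_{Y|x}$ has no nontrivial mixture representation for almost every $x$, it follows that $P$ is rigid. Otherwise, note that the non-Dirac laws on $\mathfrak F$ form a Borel set and that the barycenter map is continuous. The Jankov–von Neumann selection theorem gives a universally measurable choice of a non-Dirac $G_x$ on a set of positive measure. Taking $G_x=\delta_{P_{Y|x}}$ elsewhere yields an explanation different from $G_P$. ∎

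### A.5 Proof of Theorems 3.4 and 3.5

We use the following consequence of the previous results. Let $P,P'\in\mathcal M(\mathfrak F)$ have the same atomless covariate law, and put $Q=(1-\delta)P+\delta P'$. By Theorem 3.3, the measure $G=(1-\delta)G_P+\delta G_{P'}$ explains $Q$. Apply Lemma A.3 with the weight $w=\delta\,dG_{P'}/dG$. Every valid procedure then satisfies
$$P'\varphi^Q\ge1-\alpha.\tag{8}$$

**Theorem 3.4(i).** H1 gives $c\,r(Q)^2\le Qg\le C\,r(Q)^2$. The two bounds on $\hat r$ follow from Hoeffding's inequality.

If $0\le w\le1$ and $Q_Xw\ge\delta$, the Cauchy–Schwarz inequality gives
$$\frac{\mathbb E_Q[w(X)\,d_{\rm TV}(Q_{Y|X},\Pi_X)]}{Q_Xw}\le\frac{r(Q)}{\sqrt\delta}.$$
On the event $\{r(Q)\le\hat r\}$, the weighted miscoverage is therefore at most $\alpha-\eta$. The complementary event contributes at most $\eta$.

**Theorem 3.4(ii).** Pass to a subsequence on which $n\delta_n^2$ is bounded, and write $\chi=\chi^2(P'\|P)$. With $Q$ as in (8), the likelihood ratio of $Q^n\otimes P'$ to $P^{n+1}$ has second moment $(1+\delta_n^2\chi)^n(1+\chi)$, which is bounded. By Cauchy–Schwarz, convergence of $\hat\varphi_n$ to $\varphi$ under $P$ would imply $P'\varphi^Q\to P'\varphi<1-\alpha$. This contradicts (8). ∎

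**Theorem 3.5(i).** Write $R=Y-\theta_0(X)$ and $t=n^{-1/4}$. Let $Q$ have covariate law $P_X$ and an independent residual $R\sim\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$. Let $G$ be the explanation of $Q$ that separates the two components.

Take $\varphi=\mathbf 1\{R\le z\}$, where $z$ is the standard normal $(1-\alpha)$-quantile. Then $\operatorname{err}_G(\varphi)\ge c_\alpha t$. Since $\operatorname{err}(\varphi)\le r$ throughout the model, an honest bound for $r$ is also honest for $\operatorname{err}(\varphi)$. By Lemma A.3, the event $A$ that it is at least $c_\alpha t$ has $Q^n(A)\ge1-\eta$.

Finally, $1+\chi^2(Q\|P)=\cosh(t^2)\le e^{t^4/2}$. Cauchy–Schwarz gives $Q^n(A)^2\le\sqrt e\,P^n(A)$.

**Theorem 3.5(ii), lower bound.** Fix $0<a<\kappa(b)$ and put $\mu_n=\sqrt{2a\log n}$. We use the following result of Ingster (1997); see also Donoho and Jin (2004). The total variation distance between the $n$-fold products of $\mathcal N(0,1)$ and of $(1-n^{-b})\mathcal N(0,1)+n^{-b}\mathcal N(\mu_n,1)$ tends to zero.

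Let $P_t$ be $P$ with the response shifted by $t$, and let $Q_t=(1-\delta_n)P+\delta_nP_t$. For $|t|\le\mu_n$, consider the kernel
$$R\mapsto(t/\mu_n)R+\sqrt{1-t^2/\mu_n^2}\,\xi,\qquad\xi\sim\mathcal N(0,1).$$
It fixes $P$ and maps $Q_{\mu_n}$ to $Q_t$. Hence $d_{\rm TV}(Q_t^n,P^n)\to0$ uniformly over $|t|\le\mu_n$.

Suppose $P^n(S_P(\hat\varphi_n)\le s_n')\to1$, and define $\psi_n$ as in Step 1 of Appendix A.2, with $s_n'$ in place of $s$. Then $\psi_n\ge\varphi^{Q_t}-o(1)$ uniformly. By (8), $P_t\psi_n\ge1-\alpha-o(1)$ for all $|t|\le\mu_n$. Integrating over $t$ gives
$$s_n'\ge S_P(\psi_n)=\int_{\mathbb R}P_t\psi_n\,dt\ge2\mu_n(1-\alpha-o(1)).$$
Let $a$ increase to $\kappa(b)$.

**Theorem 3.5(ii), upper bound.** Fix $a\in(\kappa(b),1)$. Put $\mu_n=\sqrt{2a\log n}$, $v=\min(4a,1)$ and $t_n=\sqrt{2v\log n}$. The function $p(\theta)=\mathbb P(|\xi+\theta|>t_n)$ increases with $|\theta|$, and
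$$p(0)=n^{-v+o(1)},\qquad p(\mu_n)=n^{-(\sqrt v-\sqrt a)^2+o(1)}.$$
Set $\Delta=(p(\mu_n)-p(0))\,\delta_n/\log n$. We claim that
$$1-b-(\sqrt v-\sqrt a)^2>(1-v)/2\ge0 .$$
For $a\le1/4$, this reduces to $a>b-1/2$, which holds because $\kappa(b)\ge b-1/2$. For $a>1/4$, it reduces to $a>(1-\sqrt{1-b})^2$. The right side equals $\kappa(b)$ when $b>3/4$ and is at most $1/4$ otherwise, so the claim follows. Consequently,
$$\eta_n:=\frac{4(p(0)+\Delta)}{n\Delta^2}\to0 .$$

Accept when $\#\{i:|R_i|>t_n\}\le np(0)+n\Delta/2$. Call $Q\in\mathcal M$ *bad* if its regression function differs from $\theta_0$ by more than $\mu_n$ on a set of mass at least $\delta_n/\log n$. Under a bad law, the count is binomial with success probability at least $p(0)+\Delta$. By Chebyshev's inequality and stochastic monotonicity, a bad law is accepted with probability at most $\eta_n$. Likewise, $P$ is accepted with probability at least $1-\eta_n$.

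Let $\gamma_n=1/\log n+\mathbb P(|\xi|>(\log n)^{1/4})$. On acceptance, output
$$(1-\alpha+\gamma_n)\,\mathbf 1\{|y-\theta_0(x)|\le\mu_n+(\log n)^{1/4}\}.$$
Output $1$ on rejection, and also for the finitely many $n$ at which $\eta_n,\gamma_n\le\alpha$ fails.

Under a bad law, every weighted miscoverage is at most $\eta_n\le\alpha$. Under any other law it is at most
$$\alpha-\gamma_n+1/\log n+\mathbb P(|\xi|>(\log n)^{1/4})=\alpha.$$
The procedure is therefore valid. Under $P$, its size is $2(1-\alpha)\mu_n(1+o(1))$ with probability tending to one. Take $a$ close to $\kappa(b)$. ∎

### A.6 Proof of Propositions 4.1 and 4.2

**Proposition 4.1(i).** We verify Theorem 3.2(b) for $f$ of bounded Lipschitz norm at most one. Given $\varepsilon>0$, take a finite partition of $\mathbb R^d$ with one cell $B_0$ of $P_X$-mass less than $\varepsilon$. Choose the other cells so small that $Q_{Y|x}f$ varies by at most $\varepsilon$ on each, for every $Q\in\mathcal M$. Then, with $0/0=0$,
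$$0\le\int(Q_{Y|x}f)^2\,Q_X(dx)-\sum_B\frac{\big(\mathbb E_Q[f(Y)\mathbf 1_B(X)]\big)^2}{Q_X(B)}\le\varepsilon^2+Q_X(B_0).$$
Each summand is continuous in $Q$. This includes laws with $Q_X(B)=0$, since the summand is at most $Q_X(B)$. Let $Q\to P$ and then $\varepsilon\to0$.

**(ii).** The noise level equals $\frac12\mathbb E_Q(f(Y)-f(W))^2$, which is continuous in $Q$.

**(iii).** If a factorization exists, apply Theorem 3.3 to the submodel whose conditional laws are translates of $E$. This gives an explanation different from $G_P$.

Conversely, let $Q\to P$ and $G_Q\to G$. Pass to a subnet on which the noise laws converge to some $E\in\mathcal E$. The set of pairs $(E',F)$ with $F$ a translate of $E'$ is closed, since tightness bounds the shifts. Hence $G$ is carried by translates of $E$. By Lemma A.1, $E_0=H_x*E$ for almost every $x$, where $H_x$ is the law under $G_x$ of the shift minus $\theta(x)$. If no nontrivial factorization exists, every $H_x$ is degenerate, so $G=G_P$. ∎

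**Proposition 4.2.** Put $\tau=\sqrt{1-\sigma^2}$, and let $Z,\xi$ be independent standard normals. In any explanation, write $F=H*\mathcal N(0,\sigma^2)$. Characteristic functions show that the average of $H$ given $x$ is $\mathcal N(\theta(x),\tau^2)$. By (3) and Jensen's inequality, the explanation with $F=\mathcal N(\theta(x)+\tau Z,\sigma^2)$ is therefore the worst for every rule.

For the upper bound, fix $0<\varepsilon<\alpha/2$. Choose $z$ and $z'$ with $\mathbb P(|Z|>z)=\varepsilon\delta$ and $\mathbb P(|\xi|>z')=\varepsilon$. The rule
$$(1-\alpha+2\varepsilon)\,\mathbf 1\{|y-\theta(x)|\le\tau z+z'\}$$
has miscoverage at most $\alpha-\varepsilon+\mathbf 1\{|Z|>z\}$, so $\bar\rho_P\le\alpha$. Its size is $2(1-\alpha+2\varepsilon)(\tau z+z')$, and $z\sim\sqrt{2\log(1/\delta)}$. Let $\delta\to0$ and then $\varepsilon\to0$.

For the lower bound, let $\gamma$ be the standard normal density. For small $\delta$, define $T>0$ by $\gamma(T+1)=\delta$. For $|t|\le T$, the weight $w=\delta\,\mathbf 1\{t\le Z\le t+1\}/\gamma(Z)$ is at most one, has mean $\delta$, and makes $Z$ uniform on $[t,t+1]$. Any rule with $\bar\rho_P(\varphi)\le\alpha$ thus satisfies
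$$\mathbb E\,\varphi\big(X,\ \theta(X)+\tau(t+U)+\sigma\xi\big)\ge1-\alpha,$$
where $U$ is an independent uniform on $[0,1]$. Integrating over $t\in[-T,T]$ gives $S_P(\varphi)\ge2\tau T(1-\alpha)$. Since $T\sim\sqrt{2\log(1/\delta)}$, the two bounds match. ∎
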